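# Exact Transductive Inference in Higher-Order MRFs from Random Label Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random label counts make transductive inference in a Markov random field (MRF) tractable. The unknown labeling of $n$ vertices is a MAP solution, with unit margin, of an arbitrary higher-order MRF whose unaries come from an unknown kernel classifier of norm $R$. The only supervision consists of the label counts of $m$ independent random cliques. Given a MAP solver, we recover every label in polynomial time from $\tilde O(R\sqrt n)$ counts. The same method finds the global optimum of the nonconvex model of Laude et al. under random count constraints.

We also prove an unconditional matching lower bound. Although $\tilde O(R^2)$ counts determine the labeling, subexponentially many solver calls leave $\Theta(nR^2/m)$ errors in the worst case until $m$ reaches order $R\sqrt n$, where the error drops to zero. This holds even for submodular energies. Nested cliques close the gap.

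## 1. Introduction

Labeling tasks in computer vision are commonly solved by MAP inference,

$$\min_{y\in\mathcal L^{\mathcal V}}\ \sum_{i\in\mathcal V}E_i(y_i)+E(y).\tag{1}$$

Here $\mathcal V$ is a set of $n\ge2$ vertices and $\mathcal L$ is a finite label set. The prior $E:\mathcal L^{\mathcal V}\to\mathbb R\cup\{\infty\}$ collects the clique energies of all orders.

In transductive inference, the unaries $E_i$ depend on a classifier that is itself unknown. For feature vectors $\varphi_i$ and a loss $\ell$, the model of Laude et al. [1, Eq. (5)] with a quadratic regularizer asks for a minimizer of

$$J(y):=\min_W\ \sum_{i\in\mathcal V}\ell(y_i;W\varphi_i)+\nu\|W\|_F^2+E(y).\tag{2}$$

They propose an ADMM that repeatedly solves problems of the form (1), and they prove convergence to a critical point. This guarantee does not bound the number of wrong labels.

One of their experiments suggests that much more is possible [1, App. B]. It has 600 points and no labeled example. The supervision consists of bounds on the label counts in 25 random, overlapping cliques. Their method labels 97.5% of the points correctly, whereas coordinate descent reaches 31.5%. This raises two questions. How many counts determine the labels? And how many make it possible to compute them?

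### 1.1. Contributions

We answer both questions for arbitrary kernels, label sets and priors. Throughout, $\Lambda:=\ln(60n|\mathcal L|)$. Table 1 summarizes the results for labelings that a classifier of norm $R$ produces through the MRF with unit margin (Def. 1).

| Cliques | Number $m$ | Computation | Errors | Result |
|---|---|---|---|---|
| independent | $O(R^2\Lambda)$ | $e^{O(R^2\Lambda)}$ calls | $0$ | Prop. 1 |
| independent | $R^2\le m\le cR\sqrt n$ | $m$ to $e^{o(R^2)}$ calls | $\Theta(nR^2/m)$ | Lem. 1, Thm. 2 |
| independent | $O(R\sqrt n)$ | $O(m)$ calls | $0$ | Prop. 2 |
| independent | $O(R\sqrt{n\Lambda})$ | polynomial time | $0$ | Thm. 1 |
| nested | $O(R^2\Lambda^2)$ | polynomial time | $0$ | Thm. 4 |

*Table 1. A call is one solution of (1) and counts as one time step. Independent cliques have density $1/2$ here, and $c>0$ is an absolute constant.*

Our results are as follows.

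- We give a discrete-continuous algorithm that recovers all labels from $\tilde O(R\sqrt n)$ counts. It tolerates margin violations, noisy counts and an inexact solver.
- We show that it minimizes (2) globally under sufficiently many random count constraints. To our knowledge, this is the first polynomial-time guarantee of global optimality for this model with arbitrary features and priors.
- We prove that the threshold $R\sqrt n$ is optimal up to a constant factor for methods that access the prior through evaluations and solver calls. For statistical query algorithms, a $\sqrt n$ barrier persists, up to logarithms, without any prior.
- We show that nested cliques, chosen in advance, remove the barrier.

### 1.2. Related work

Models like (2) have been approached by label switching [2], SDP relaxation [3] and ADMM [1]. Count constraints have been handled by alternating minimization [4] and belief propagation [5]. None of these works guarantees exact recovery. For adversarial cliques, fitting a linear classifier to counts is NP-hard already at clique size two [6].

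The theory of learning from label proportions mostly concerns bags of fresh samples and bounds a population risk [7, 8, 9]. The closest work is that of Busa-Fekete et al. [10], who obtain fast rates for the square loss with a variance-reduced stochastic gradient method. Our first stage combines this type of centered residual with the structured perceptron [11] and the margin of [12]. A risk bound alone does not give exact recovery, for which we use the overlap of the cliques.

Without features, our task is the pooled data problem, which requires order $n/\log n$ counts [13]. Model-based compressed sensing [14] needs fewer measurements, but it assumes a projection onto the model class, which here is as problematic as (2) itself. Our second stage is the standard correlation decoder for sparse vectors [15].

Our main lower bound hides a set in a truncated rank function, following Svitkina and Fleischer [16]. The additional difficulty is to control what exact counts reveal about that set. We use a second moment related to the one for sparse regression [17], computed from a classical polynomial expansion [18]. The statistical query bound applies the method of Feldman et al. [19] to a design in the style of [20]. The nested cliques implement $\ell_0$-sampling [21] with a fresh sketch in each round, as in [22].

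## 2. Discrete-Continuous Count Matching

Imposing overlapping count constraints on (1) can make the MAP problem intractable. We therefore keep them out of the discrete step and use their violation to update the classifier.

### 2.1. Variable decoupling via count residuals

Let $\Phi$ have rows $\varphi_i^\top$, and let $K=\Phi\Phi^\top$. We write $Y\in\{0,1\}^{n\times|\mathcal L|}$ for the indicator matrix of a labeling $y$, and $\Delta$ for the Hamming distance. A classifier $W$ defines the energy

$$H_W(y):=E(y)-\sum_i(W\varphi_i)_{y_i}=E(y)-\langle W,Y^\top\Phi\rangle.\tag{3}$$

A *random clique of density $p$* contains each vertex independently with probability $p$. For the true labeling $y^*$, its observed count vector is $b_C=Y^{*\top}\mathbf 1_C+\epsilon_C$, where $\epsilon_C$ is noise.

We process cliques in pairs $(C,C')$ and put $a=\mathbf 1_C-\mathbf 1_{C'}$ and $b=b_C-b_{C'}$. The entries of $a$ are independent and symmetric, with variance $s:=2p(1-p)$. Using a new pair in each iteration, we set

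$$y^t\approx\arg\min_y H_{W^t}(y),\qquad W^{t+1}=W^t+\frac1{8ns}\,(b^t-Y^{t\top}a^t)\,a^{t\top}\Phi.\tag{4}$$

For exact counts, the variance of this update is bounded in proportion to the number of errors of $y^t$. This allows a constant step size. With $W=\alpha^\top\Phi$, the method needs only the kernel matrix.

### 2.2. Distributed correction of the remaining errors

Iteration (4) produces a labeling $\bar y$ with few errors. We locate them with $T$ further pairs. Each vertex computes

$$\hat Y_i=\bar Y_i+\frac1{N_i}\sum_t a_i^t\,(b^t-\bar Y^\top a^t)^\top,\qquad N_i=\sum_t(a^t_i)^2,\tag{5}$$

and takes the label with the largest entry. If $N_i=0$, it keeps $\bar y_i$.

**Algorithm 1: Discrete-continuous count matching**

*Input:* $K$, a solver for (1), and $4T$ cliques with counts, grouped into $2T$ pairs.

1. Set $\alpha\leftarrow0$.
2. For $t=0,\dots,T-1$:
   - obtain $y^t$ from (1) with unaries $E_i(l)=-(K\alpha)_{il}$;
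   - set $\alpha\leftarrow\alpha+\frac1{8ns}a^t(b^t-Y^{t\top}a^t)^\top$.
3. Draw $\bar y$ uniformly from $y^0,\dots,y^{T-1}$.
4. Apply (5) with the remaining $T$ pairs and return the result.

The cost is $T$ solver calls, $T$ products with $K$, and $O(Tn|\mathcal L|)$ further operations.

## 3. Recovery analysis

We use the following notion of margin.

**Definition 1.** A labeling $y^*$ with $E(y^*)<\infty$ is *$(R,\xi)$-separable* if some $W^*$ with $\|W^*\|_F\le R$ satisfies

$$H_{W^*}(y)\ \ge\ H_{W^*}(y^*)+\Delta(y,y^*)-\xi\qquad\text{for all }y.\tag{6}$$

Our assumptions are these:

- The features satisfy $\|\varphi_i\|\le1$, and $y^*$ is $(R,\xi)$-separable. The features, the prior and $y^*$ are fixed before the cliques are drawn.
- The cliques are independent and have density $p\in[1/n,1/2]$.
- The vectors $\epsilon_C$ have mean zero and norm at most $\tau$. They are independent of each other and of the cliques.
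- The solver minimizes (1) up to an additive error $\zeta\ge0$.

All proofs are in Appendix A. The first two lemmas describe the two stages.

**Lemma 1.** *The labeling $\bar y$ of Alg. 1 satisfies*

$$\mathbb E\,\Delta(\bar y,y^*)\le\frac{8nR^2}{T}+2(\xi+\zeta)+\frac{\tau^2}{4p}.$$

**Lemma 2.** *Let $\bar y$ be a fixed labeling with at most $k$ errors. If $T\ge\Lambda\,(16k+36(1+\tau^2)/p)$, then (5) returns $y^*$ with probability at least $0.95$.*

Thus the first stage leaves about $nR^2/T$ errors and the second removes about $T/\Lambda$. Equating the two gives the recovery theorem.

**Theorem 1.** *Alg. 1 returns $y^*$ with probability at least $0.9$ whenever*

$$T\ \ge\ 51R\sqrt{n\Lambda}+640\Lambda\Big(\xi+\zeta+\frac{1+\tau^2}{p}\Big).$$

The majority output of $O(\log(1/\delta))$ independent runs has failure probability at most $\delta$. If computation is unlimited, far fewer counts suffice.

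**Proposition 1.** *Let $\zeta=\tau=0$. With at most $e^{8R^2\Lambda}$ solver calls, and without using the counts, one can compute a list of at most $e^{(8R^2+2\xi)\Lambda}$ labelings that contains every $(R,\xi)$-separable labeling. If $m\ge\Lambda(32R^2+8\xi+2/p)$, then with probability at least $0.95$, $y^*$ is the only member of the list that matches all $m$ counts.*

Together, these results give global optimality in the model of [1].

**Corollary 1.** *Let $\ell$ be the multiclass hinge loss or the softmax loss, and let $E\ge0$, $\nu>0$ and $\zeta=\tau=0$. Let $y^*$ be any labeling with $J^*:=J(y^*)\le\nu n/\Lambda$. There is an absolute constant $c_0$ such that, for*

$$m\ge c_0\Big(\sqrt{n\Lambda J^*/\nu}+\Lambda(J^*+1/p)\Big),$$

*the following holds with probability at least $0.85$. The labeling $y^*$ is the unique minimizer of (2) subject to the $m$ count constraints, and Alg. 1 returns it.*

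If only solver calls are charged, the logarithm in Theorem 1 can be removed.

**Proposition 2.** *Let $p=1/2$, $\xi=\zeta=\tau=0$ and $R\ge1$. Then $y^*$ can be recovered with probability at least $0.9$ from $O(R\sqrt n)$ counts, using $O(R\sqrt n)$ solver calls and an exhaustive search that does not access $E$.*

**Discussion of the assumptions.** For $E=0$, the smallest $\xi$ in (6) is the total hinge loss of $W^*$. With a prior, $\xi$ can vanish even if the classifier alone mislabels many vertices, because the margin is measured after MAP inference. No distribution is assumed for the features.

Individual labels cannot replace the counts. Take $E=0$, $\varphi_i=(e_i,1)/\sqrt2$, and a labeling with one unknown positive vertex. It is $(\sqrt5,0)$-separable, yet finding that vertex takes $\Omega(n)$ label queries, even adaptively. The same example shows that $\Omega(1/p)$ cliques are necessary.

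## 4. Limits of efficient inference

In this section, counts and solvers are exact. In Secs. 4.1 and 4.2 the labels are binary, and we identify a labeling with its set of positive vertices.

### 4.1. A matching bound for submodular priors

An *oracle call* either evaluates $E$ at a labeling or solves (1) with arbitrary unaries. All other computation is free.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $5\le R\le n^{0.49}$ and $R^2\le m\le cR\sqrt n$. There are fixed features and a distribution over submodular priors $E$, each with an exact solver and an $(R,0)$-separable labeling $y^*$, such that the following holds.*

*Suppose an algorithm receives $m$ independent random cliques, of arbitrary densities $p_1,\dots,p_m\in(0,1)$, together with their counts. If it makes at most $M$ oracle calls, then its output $\hat y$ satisfies*

$$\Pr\big[\Delta(\hat y,y^*)\le c\,nR^2/m\big]\ \le\ 3(M+1)\,e^{-cR^2}.$$

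Suppose that $R^2/\log n\to\infty$. Lemma 1, Proposition 2 and Theorem 2 then determine the best worst-case error attainable with polynomially many calls. It is of order $nR^2/m$ up to $m=cR\sqrt n$. At that point, a constant factor more counts reduces it from order $R\sqrt n$ to zero.

Submodular functions can be minimized in polynomial time [23], so the obstacle is not MAP inference. The proof rests on an identity that does not depend on the density.

**Lemma 3.** *Let $C$ be a random clique of density $p\in(0,1)$. Let $b$ be independent of $C$, with law $\pi=\mathrm{Bin}(k,p)$, and write $\mathbb E_0$ for the joint expectation. For $|S|=k$, put $L_S(C,b)=\mathbf 1\{|C\cap S|=b\}/\pi(b)$. Then for any two $k$-sets,*

$$\mathbb E_0[L_SL_{S'}]=\frac{k+1}{k+1-|S\cap S'|}.$$

### 4.2. The barrier without a prior

For $E=0$ the input is explicit, so we use the statistical query model of [19]. A query is a function $\chi$ from clique–count pairs to $[0,1]$. If its mean is $v$, the oracle $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{v(1-v)/m}\}$ of $v$. This models an average over $m$ samples.

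**Theorem 3.** *Let $n=4^h$, and let $t$ be an integer with $21\le t\le\sqrt n/2$. There are features and $N=\lfloor e^{t/2}\rfloor$ labelings, each $(\sqrt{3h^3t},0)$-separable for $E=0$, with the following property. For every density and every $m\le\sqrt n/(8t)$, there is a $\mathrm{VSTAT}(m)$ oracle with which $M$ queries identify a uniformly chosen one of these labelings with probability at most $(nM+1)/N$.*

For $t=h^2$ and density $1/2$, the labels are determined by $O(\log^6n)$ counts, and Alg. 1 finds them from $O(\sqrt n\log^3n)$ counts. At $m=\sqrt n/(8h^2)$, one needs $n^{\Omega(\log n)}$ statistical queries.

### 4.3. Inference with nested cliques

Both lower bounds concern independent cliques. Dependence between cliques changes the answer. In the next result, we draw random vertex sets at all dyadic densities and take the cliques to be random halves of these sets.

**Theorem 4.** *Let $1\le R\le n$ and $\xi\ge0$. There is a random family of $O(R^2\Lambda^2+\xi\Lambda)$ cliques, depending only on $n,|\mathcal L|,R,\xi$, with the following property. For any features of norm at most one and any prior, each $(R,\xi)$-separable labeling is recovered from its counts with probability at least $0.9$, using $O(R^2)$ solver calls and polynomial additional time.*

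## 5. Conclusion

With independent random label counts, exact transductive inference becomes tractable at about $R\sqrt n$ counts, although about $R^2$ counts already determine the labels. Above this threshold, a simple discrete-continuous method succeeds for every kernel and every prior that has a MAP solver. Nested cliques make about $R^2$ counts sufficient for efficient inference as well.

Our recovery guarantees concern the algorithms given here, not the ADMM of [1], and the constants are too large to cover its 600-point experiment. Whether polynomial-time recovery needs the factor $\sqrt{\log n}$ remains open.

## A. Theoretical Results

We use the following standard inequalities [24].

**Lemma 4.** *Let $X$ be a sum of independent random variables, and let $x>0$.*

- *(Bernstein) If the summands are centered and bounded in absolute value by $\beta$, and $\operatorname{Var}X\le v$, then $\Pr[|X|\ge x]\le2\exp(-x^2/(2v+2\beta x/3))$.*
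- *(Hoeffding) If there are $d$ summands in $[0,1]$, then each of the events $X\ge\mathbb EX+xd$ and $X\le\mathbb EX-xd$ has probability at most $e^{-2x^2d}$.*
- *(Chernoff) If $X$ is binomial, then $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$.*

### A.1. Proof of Lemma 1

Let the solver return $y$ for the classifier $W$. Put $k=\Delta(y,y^*)$ and $D=Y^*-Y$, so that $\|D\|_F^2=2k$. Subtracting $H_W(y)-H_W(y^*)\le\zeta$ from (6) cancels the prior and gives

$$\langle W^*-W,\ D^\top\Phi\rangle\ \ge\ k-\xi-\zeta.\tag{7}$$

Condition on the past of an iteration. The update is $W^+=W+\eta G$, where

$$\eta=\frac1{8n},\qquad G=\frac1s(D^\top a+\epsilon)\,a^\top\Phi,\qquad\epsilon=\epsilon_C-\epsilon_{C'}.$$

Since $\mathbb E\,aa^\top=sI$, we have $\mathbb EG=D^\top\Phi$.

Let $\Gamma=DD^\top$. The entries of $a$ are independent and symmetric, with $\mathbb Ea_i^2=\mathbb Ea_i^4=s$. Expanding gives

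$$\mathbb E[(a^\top\Gamma a)(a^\top Ka)]=s^2\big(\operatorname{tr}\Gamma\operatorname{tr}K+2\operatorname{tr}(\Gamma K)\big)+(s-3s^2)\sum_i\Gamma_{ii}K_{ii}.$$

Both matrices are positive semidefinite, so $\operatorname{tr}(\Gamma K)\le\operatorname{tr}\Gamma\operatorname{tr}K\le2kn$. The right-hand side is therefore at most $6s^2kn+2sk$.

The noise is centered and independent of $a$, with $\mathbb E\|\epsilon\|^2\le2\tau^2$. Using $s\ge p\ge1/n$, we obtain

$$\mathbb E\|G\|_F^2\le6kn+\frac{2k}s+\frac{2\tau^2n}s\le8n\Big(k+\frac{\tau^2}{4p}\Big).$$

Together with (7), this yields

$$\mathbb E\|W^+-W^*\|_F^2\le\|W-W^*\|_F^2-\eta\Big(k-2(\xi+\zeta)-\frac{\tau^2}{4p}\Big).$$

Sum over the $T$ iterations, use $\|W^0-W^*\|_F\le R$, and divide by $\eta T$. ∎

### A.2. Proof of Lemma 2

Let $D=Y^*-\bar Y$, and fix a vertex $i$ and a label $l$. By (5),

$$N_i(\hat Y_{il}-Y^*_{il})=\sum_ta_i^t\Big(\sum_{j\ne i}a_j^tD_{jl}+\epsilon^t_l\Big).$$

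Condition on $(a_i^t)_t$, and split each $\epsilon^t$ into its two clique terms. The right-hand side is then a sum of independent centered variables. They are bounded by $\max\{1,\tau\}$ and have total variance at most $N_i(ks+2\tau^2)$. Bernstein's inequality gives

$$\Pr\big[|\hat Y_{il}-Y^*_{il}|\ge\tfrac12\big]\le2\exp\Big(-\frac{N_i}{8ks+18(1+\tau^2)}\Big).$$

For $N_i\ge Ts/2$, this is at most $2e^{-\Lambda}$. Moreover, $\Pr[N_i<Ts/2]\le e^{-Ts/8}\le e^{-\Lambda}$. A union bound shows that all entries are within less than $1/2$ of $Y^*$, except with probability $3n|\mathcal L|e^{-\Lambda}=1/20$. In that case every vertex takes its true label. ∎

### A.3. Proof of Theorem 1

By Markov's inequality, with probability at least $0.95$ the error of $\bar y$ is at most 20 times the bound in Lemma 1. The last $T$ pairs are independent of $\bar y$. Hence Lemma 2 applies if $T\ge A/T+B$, where

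$$A=2560\,nR^2\Lambda,\qquad B=\Lambda\big(640(\xi+\zeta)+116(1+\tau^2)/p\big).$$

This holds for $T\ge\sqrt A+B$, which the hypothesis implies. ∎

### A.4. Proof of Proposition 1

**The list.** Fix the solver's tie-breaking rule. Let $y^*$ be any $(R,\xi)$-separable labeling, with classifier $W^*$. Suppose the solver returns $y$ for $W$, with $k=\Delta(y,y^*)>2\xi$.

For each wrong vertex $i$, put $G_i=(e_{y_i^*}-e_{y_i})\varphi_i^\top$. These $k$ matrices sum to $D^\top\Phi$ and satisfy $\|G_i\|_F^2\le2$. By (7), the average of $\langle W^*-W,G_i\rangle$ is at least $1/2$. Hence

$$\frac1k\sum_i\|W+\tfrac14G_i-W^*\|_F^2\ \le\ \|W-W^*\|_F^2-\frac18.\tag{8}$$

Some update $W\leftarrow W+G_i/4$ therefore reduces the squared distance by at least $1/8$. Starting from $W=0$, at most $8R^2$ such updates lead to a labeling with at most $2\xi$ errors.

Each update, and each final correction, is specified by a vertex and a label. We enumerate all such sequences. This takes at most $(n|\mathcal L|+1)^{8R^2}$ calls and produces at most $(n|\mathcal L|+1)^{8R^2+2\xi}$ labelings.

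**Uniqueness.** Fix $y$ at distance $k\ge1$ from the true labeling. Choose $\theta\in\mathbb R^{\mathcal L}$ with distinct entries. Then $x=(Y^*-Y)\theta$ has $k$ nonzero entries, and equal counts on $C$ imply $\sum_{i\in C}x_i=0$.

Choose a set $B$ of $\min\{\lceil k/2\rceil,\lfloor1/(2p)\rfloor\}$ vertices on which $x$ has the same nonzero sign, and condition on $C\setminus B$. If the sum over $C\setminus B$ is zero, equality requires $C\cap B=\emptyset$. Otherwise it requires $C\cap B\ne\emptyset$. The first event is at least as likely as the second, because $p|B|\le1/2$. So $y$ matches one clique with probability at most

$$(1-p)^{|B|}\le\exp(-\min\{kp/2,\ 1/4\}).$$

The probability that some wrong member of the list matches all cliques is thus at most

$$e^{(8R^2+2\xi)\Lambda-m/4}+\sum_{k\ge1}\big(n|\mathcal L|e^{-mp/2}\big)^k\le\frac1{60}+\frac1{59}<0.05.\qquad∎$$

### A.5. Proof of Corollary 1

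The multiclass hinge loss is $\ell_{\rm h}(l;\beta)=(1+z)_+$, where $z=\max_{l'\ne l}(\beta_{l'}-\beta_l)$. The softmax loss is at least $\ln(1+e^z)\ge\ln2+z/2$. Thus $\ell_{\rm h}\le2\ell$ for both losses.

Let $J(y)\le J^*$, and let $W$ attain the minimum in (2). Then $\|W\|_F^2\le J^*/\nu$. Since $E\ge0$, every $y'$ satisfies

$$H_W(y')-H_W(y)\ge\Delta(y',y)-\sum_i\ell_{\rm h}(y_i;W\varphi_i)-E(y)\ge\Delta(y',y)-2J^*.$$

So every labeling with objective at most $J^*$ is $(R,2J^*)$-separable for $R=\sqrt{J^*/\nu}$. The assumption on $J^*$ gives $R^2\Lambda\le R\sqrt{n\Lambda}$. For large $c_0$, both Theorem 1 and Proposition 1 apply. The former recovers $y^*$, and the latter excludes every other feasible labeling with objective at most $J^*$. ∎

### A.6. Proof of Proposition 2

Run the first stage with $T=\lceil R\sqrt n\rceil$. With probability at least $0.95$, $\bar y$ has at most $\kappa:=160R\sqrt n$ errors. Draw $\lceil32\kappa\rceil$ new cliques, and search within distance $\kappa$ of $\bar y$ for a labeling that matches their counts.

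If a wrong labeling $y$ matches, some column of $Y^*-Y$ is a vector in $\{0,\pm1\}^n$ with $1\le j\le2\kappa$ nonzero entries that sums to zero on every new clique. There are at most $(2n)^j$ vectors with $j$ nonzero entries. For each, the sum over one clique is a shifted $\mathrm{Bin}(j,1/2)$ variable. It vanishes with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$.

By concavity,

$$\ln(j+1)\ge\frac j{2\kappa}\ln(2\kappa+1)\ge\frac j{4\kappa}\ln(2n).$$

The search therefore fails with probability at most $\sum_{j\ge1}(2n)^{j-4j}<0.05$. ∎

### A.7. Proof of Lemma 3

Put $\omega=|S\cap S'|$, $X=|C\cap S|$ and $X'=|C\cap S'|$. Then

$$\mathbb E_0[L_SL_{S'}]=\sum_{b=0}^k\Pr[X'=b\mid X=b].$$

This is the trace of the operator $f\mapsto\mathbb E[f(X')\mid X=\cdot\,]$ on functions on $\{0,\dots,k\}$. We compute it in the basis of falling factorials $(b)_j$, $0\le j\le k$.

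Given $X=b$, the variable $X_0=|C\cap S\cap S'|$ is hypergeometric, so

$$\mathbb E[(X_0)_j\mid X=b]=(b)_j\,\frac{(\omega)_j}{(k)_j}.$$

Moreover, $X'-X_0$ is independent of $(X,X_0)$. By the binomial formula for falling factorials, the operator is triangular, with diagonal entries $(\omega)_j/(k)_j$. Its trace is

$$\binom k\omega^{-1}\sum_{j=0}^{\omega}\binom{k-j}{k-\omega}=\binom k\omega^{-1}\binom{k+1}{k-\omega+1}=\frac{k+1}{k+1-\omega}.\qquad∎$$

### A.8. Proof of Theorem 2

**Parameters.** Set

$$d=\lfloor R^2/25\rfloor,\qquad q=\lceil1536m/d\rceil,\qquad g=\lfloor n/(2dq)\rfloor,\qquad k=dg.$$

Then $d\ge R^2/50$ and $256\le q\le1537m/d$. For small $c$, we have $2dq^2\le n$ and hence $g\ge q$. Also $gq\ge n/(4d)\ge n^{0.02}$, which gives $d\le(gq)^{50}$ and $k+1\le g^{102}$. Finally, for small $c$,

$$k/4\ge n/(16q)>c\,nR^2/m.$$

We use $2dgq$ vertices. Any remaining vertex gets feature zero, true label zero, and a unit energy for label one. These vertices affect neither separability nor the positive counts. We discard them and write $n=2dgq$ from now on.

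**The instance.** Divide the vertices into $d$ groups, each consisting of $g$ blocks. Every block in group $j$ has $q$ vertices with feature $e_j$ and $q$ with feature $-e_j$.

Draw $w\in\{\pm1\}^d$ uniformly. In every block of group $j$, independently choose a uniform vertex with feature $w_je_j$. The $k$ chosen vertices form the true labeling $S$. Define

$$E_S(U)=8\min\Big\{|U|,\ \tfrac34k+|U\setminus S|,\ \tfrac n2\Big\},\qquad E_0(U)=8\min\Big\{|U|,\tfrac n2\Big\}.$$

The function $\min\{|U\cap S|,\frac34k\}+|U\setminus S|$ is monotone and submodular. Truncation at a constant preserves both properties, so the prior $E_S$ is submodular.

**Separability.** Give labels one and zero the weights $\frac72w$ and $-\frac72w$. Then $\|W^*\|_F^2\le25d\le R^2$. Up to a constant,

$$H_{W^*}(U)=E_S(U)-u(U),\qquad u_i=7\langle w,\varphi_i\rangle,$$

where $u(U)=\sum_{i\in U}u_i$. The value at $S$ is $-k$. With $x=|U\cap S|$ and $z=|U\setminus S|$, condition (6) becomes $E_S(U)-u(U)\ge z-x$. We check the three branches of $E_S$:

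- The first gives at least $x+z$.
- The second gives at least $6k-7x+z\ge z-x$.
- The third gives $4n-u(U)\ge|U|$, since $u_i+1$ equals $8$ on half of the vertices and is negative on the rest.

Thus $S$ is $(R,0)$-separable.

**Informative calls.** Say that $f\in[0,1]^{\mathcal V}$ *reveals* $S$ if

$$f(S)>\tfrac34k\qquad\text{and}\qquad\tfrac34k+f(\mathcal V\setminus S)<\tfrac n2.$$

An evaluation at $U$ distinguishes $E_S$ from $E_0$ only if $\mathbf 1_U$ reveals $S$. An output $U$ with fewer than $k/4$ errors also reveals $S$.

Next consider a solver call that minimizes $E_S(U)-u(U)$ for an arbitrary vector $u$. Associate with it $f_i=\frac18\big((u_i)_+-(u_i-8)_+\big)$. Up to a common constant, the minima of the three branches are

$$0,\qquad 8\big(\tfrac34k-f(S)\big),\qquad8\big(\tfrac n2-f(\mathcal V)\big).$$

The second is strictly smallest exactly when $f$ reveals $S$. Otherwise $E_S-u$ and $E_0-u$ have the same minimum. Since $E_S\le E_0$, a fixed minimizer of $E_0-u$ is then a correct answer, and we let the solver return it.

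Fix the algorithm's random bits and run it with $E_0$ in place of $E_S$, stopping it if it exceeds $M$ calls. Its calls and its output define at most $M+1$ vectors $f$, each a function of the cliques and counts alone. If none reveals $S$, the real run is identical and makes at least $k/4$ errors. It therefore suffices to prove, for any such function $f$, that

$$\Pr[f\text{ reveals }S]\le3e^{-d/512}.\tag{9}$$

**What the counts disclose.** For each group $j$, draw a uniform element $Z_j$ of $S$ in that group, independently of everything else given $S$. Marginally, the $Z_j$ are independent and uniform on their groups.

Let $P$ be the law of $Z$, the cliques and the counts. Let $P_0$ be the law in which the counts are replaced by independent $\mathrm{Bin}(k,p_t)$ variables. Extend $f$ arbitrarily to inputs that are impossible under $P$. The likelihood ratio is

$$\frac{dP}{dP_0}=\mathbb E_{S\mid Z}\prod_{t=1}^mL_S(C_t,b_t).$$

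By Lemma 3, its second moment under $P_0$ is

$$\Xi=\mathbb E\Big(1-\frac{\omega}{k+1}\Big)^{-m},$$

where $\omega$ is the overlap of two independent copies of $S$ given $Z$. The vector $Z$ determines $w$ and the choices in $d$ blocks. Hence $\omega$ has the law of $d+\mathrm{Bin}(k-d,1/q)$.

Put $\lambda=2m/k\le1$. On the event $\omega\le k/2$, the integrand is at most $e^{\lambda\omega}$. Using $e^\lambda-1\le2\lambda$ and $d\le k/q$, we get

$$\mathbb Ee^{\lambda\omega}\le\exp(\lambda d+2\lambda k/q)\le e^{6m/q}\le e^{d/256}.$$

On the event $\omega>k/2$, the binomial variable is at least $k/4$. This has probability at most $2^kq^{-k/4}\le q^{-k/8}$. The integrand is always at most $(k+1)^m$. Since $q/\ln q\le g/\ln g$,

$$m\ln(k+1)\le\frac{102}{1536}\,dq\ln g\le\frac k8\ln q.$$

So this event contributes at most one, and $\Xi\le2e^{d/256}$.

**Proof of (9).** Consider the event

$$\mathcal A=\Big\{f(\mathcal V)\le\tfrac58n\ \text{ and }\ \sum_jf_{Z_j}>\tfrac{11}{16}d\Big\}.$$

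Under $P_0$, the vector $f$ is independent of $Z$, and the conditional mean of the sum is $d\,f(\mathcal V)/n$. Hoeffding's inequality gives $P_0(\mathcal A)\le e^{-d/128}$. By Cauchy–Schwarz,

$$P(\mathcal A)\le\sqrt{\Xi\,P_0(\mathcal A)}\le\sqrt2\,e^{-d/512}.$$

Under $P$, condition on $S$ and the cliques, and suppose that $f$ reveals $S$. Then $f(\mathcal V)<n/2+k/4\le\frac58n$. The $Z_j$ are conditionally independent, and the sum has mean $f(S)/g>\frac34d$. By Hoeffding's inequality, $\mathcal A$ fails with conditional probability at most $e^{-d/128}$. Hence

$$\Pr[f\text{ reveals }S]\le P(\mathcal A)+e^{-d/128},$$

which proves (9). A union bound over the $M+1$ vectors, together with $d\ge R^2/50$, completes the proof. ∎

### A.9. Proof of Theorem 3

**The instance.** Let $k=2^h$ and $d=2ht$. There are $k$ blocks. Each has one vertex for every $\sigma\in\{\pm1\}^h$, and carries indices $I_1,\dots,I_h\in\{1,\dots,d\}$. The vertex $\sigma$ of such a block has the unit feature vector

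$$\varphi=\frac1{\sqrt2}\Big(\frac1{\sqrt h}\sum_{j=1}^h\sigma_je_{j,I_j},\ 1\Big)\in\mathbb R^{hd+1}.$$

For $w\in\{\pm1\}^{h\times d}$, let $S_w$ contain, from each block, the vertex with $\sigma_j=w_{j,I_j}$ for all $j$. The vector $u=\sqrt2(\sqrt h\,w,\,1-h)$ gives the score $\sum_j\sigma_jw_{j,I_j}+1-h$. This score is $1$ on $S_w$ and at most $-1$ elsewhere. The classifier with rows $\pm u/2$ therefore satisfies (6) with $\xi=0$. Its squared norm is at most $2h^3t+h^2\le3h^3t$.

Draw all indices and $N$ matrices $w$ independently and uniformly. By Hoeffding's inequality, two matrices agree in at most a fraction $\frac12(1+\frac1h)$ of their entries, except with probability $e^{-d/(2h)}=e^{-t}$.

In that case, apply the arithmetic–geometric mean inequality to the agreement fractions of the $h$ rows. It shows that the two matrices select the same vertex in a block with probability at most $2^{-h}(1+1/h)^h\le e/k$. The blocks are independent, so the overlap is at least $t$ with probability at most $e^t/t!\le(e^2/t)^t\le e^{-t}$.

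Since $2e^{-t}\binom N2<1$, there is a choice for which all pairwise overlaps are less than $t$. Fix it.

**The queries.** By Lemma 3, the functions $L_S-1$ have squared norm $k$ under $\mathbb E_0$. Their pairwise inner products lie between $0$ and $2t/k\le1/(4m)$.

The oracle answers a query $\chi$ with $v_0=\mathbb E_0\chi$ whenever that answer is allowed. Let $B$ be the set of labelings for which it is not, and suppose $B\ne\emptyset$. For $S\in B$, let $v_S$ be the true mean and $\delta_S=|v_S-v_0|$. Then $\delta_S>1/m$ and $m\delta_S^2>v_S(1-v_S)$. Hence

$$0<\operatorname{Var}_0\chi\le v_0(1-v_0)\le v_S(1-v_S)+\delta_S\le2m\delta_S^2.$$

We have $v_S-v_0=\mathbb E_0[(\chi-v_0)(L_S-1)]$. Summing with suitable signs and applying Cauchy–Schwarz gives

$$|B|^2\,\frac{\operatorname{Var}_0\chi}{2m}\le\Big(\sum_{S\in B}\delta_S\Big)^2\le\operatorname{Var}_0\chi\,\Big(|B|k+\frac{|B|^2}{4m}\Big).$$

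Thus $|B|\le4mk\le n$. For fixed random bits, all but $nM$ of the labelings therefore produce the same sequence of answers. The output is correct for at most one of them. ∎

### A.10. Proof of Theorem 4

**The cliques.** Put

$$T=\lceil2560R^2\rceil,\qquad h=\lceil\log_2n\rceil+1,\qquad r=\lceil\log_2(100\,Thn|\mathcal L|)\rceil.$$

For each of $T$ rounds and each level $j=1,\dots,h$, draw a set $B_j$ of density $2^{-j}$. Take $r$ independent uniform subsets of $B_j$ as cliques. This gives $Thr=O(R^2\Lambda^2)$ cliques.

**The iteration.** Start with $W=0$. In each round, compute a minimizer $y$ of $H_W$. A *repair at level $j$* is a pair $(i,l)$, with $i\in B_j$ and $l\ne y_i$, such that changing $y_i$ to $l$ matches all $r$ counts of that level. If a repair exists, take one at the smallest level and add $\frac14(e_l-e_{y_i})\varphi_i^\top$ to $W$.

If $B_j$ contains exactly one wrong vertex $i$, then $(i,y_i^*)$ is a repair, which we call true. Every other candidate leaves a wrong vertex in $B_j$. Toggling the membership of that vertex changes the count residual, so the candidate is a repair with probability at most $2^{-r}$.

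Consider the ideal process that uses only true repairs. Its iterate is independent of the cliques of the current round. A union bound shows that the actual process agrees with it except with probability $Thn|\mathcal L|2^{-r}\le0.01$.

**Progress.** Suppose the ideal iterate has $k>2\xi$ errors. Some level satisfies $x:=k2^{-j}\in(\frac14,\frac12]$. That level contains exactly one error with probability at least $x(1-x)\ge\frac18$. By symmetry, conditional on an update being made, its vertex is uniform among the $k$ errors.

By (8), $\|W-W^*\|_F^2$ therefore decreases by at least $1/64$ in conditional expectation. So the expected number of rounds before the first iterate with at most $2\xi$ errors is at most $64R^2$. By Markov's inequality, one of the $T$ iterates has at most $2\xi$ errors, except with probability $1/40$.

**Correction.** Apply (5) to every iterate, using a common batch of $\lceil\Lambda(32\xi+72)\rceil$ further pairs of density $1/2$. By Lemma 2, the first iterate with at most $2\xi$ errors is corrected to $y^*$ with probability at least $0.95$.

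Finally, return a corrected iterate that matches $\lceil\log_2(100T)\rceil$ further cliques of density $1/2$. The probability that any wrong one passes this test is at most $0.01$. All cliques can be drawn in advance, and the total failure probability is at most $0.01+0.025+0.05+0.01<0.1$. ∎
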